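\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{{\sf N}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{\overline{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Cycle Law for Disagreement-on-the-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under distribution shift, the disagreement between two trained models on a target domain is often a linear function of their disagreement on the source domain. The slope measures how hard the shift is, and it can be smaller than one. We ask how the slopes are related when each of several domains takes a turn as the source. In high-dimensional random features regression with a common sample size, we prove that the product of the slopes around every cycle of domains is at least one. In particular, no shift is easy in both directions. Conversely, every table of numbers that satisfies these inequalities strictly is a table of slopes. For Gaussian features, and for linear probes on a frozen network, the law holds exactly for arbitrary input distributions and finite samples, provided disagreement is averaged on the logarithmic scale. No other scale has this property. As a consequence, a label-free iteration finds a training mixture from which no given domain is a hard shift. Finally, we show that the risk of an interpolator can decrease at every step of a cycle, except at a single noise level.
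\end{abstract}

\section{Introduction}

Predictive models are routinely trained on one distribution and used on another. On many benchmarks, the target performance of a family of models is close to an affine function of its source performance \cite{miller}. Baek et al.\ \cite{baek22} found that the agreement between separately trained models follows the same line. Its slope can therefore be measured on any domain for which unlabeled inputs are available.

Lee, Moniri, Huang, Dobriban, and Hassani \cite{lee} analyzed this phenomenon in random features regression. As the width of an overparameterized interpolator varies, the risk and two kinds of disagreement trace three parallel lines. One of them, the line for models that share their training set, passes through the origin. When the common slope is below one, such models agree more on the target than on the domain they were trained on. We then call the shift \emph{easy}, and we call it \emph{hard} when the slope is above one. Easy shifts exist even between domains with the same total variance \cite{tap}.

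This theory fixes one source, but often any domain could play that role. The Camelyon17 data used in \cite{lee} come from five hospitals, so they define twenty slopes. The formula for the slope treats its two domains very differently, since only the source enters its self-consistent equation. It is not apparent that slopes with different sources are related at all. We study the following questions:

\begin{center}
\textit{Can a shift be easy in both directions?\\
Given several domains, which tables of slopes can occur?}
\end{center}

Let $a_{ij}$ be the slope with source $i$ and target $j$, at a common sample size. We prove the \emph{cycle law}
\begin{equation}\label{eq:cycle}
a_{i_1i_2}\,a_{i_2i_3}\cdots a_{i_ri_1}\ \ge\ 1\qquad\text{for all }i_1,\dots,i_r,
\end{equation}
and we prove that it is the only constraint. Behind the law is a single number attached to each domain, an entropy, which every easy shift must decrease.

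\subsection{Main Contributions}

\begin{itemize}
\item For Gaussian domains with arbitrary covariances, we prove \eqref{eq:cycle} and find the cases of equality (Theorem \ref{thm:gauss}). Every table that satisfies \eqref{eq:cycle} strictly occurs (Theorem \ref{thm:converse}). We also give a sharp bound for two domains with different sample sizes (Proposition \ref{prop:unequal}).

\item We remove both the Gaussian inputs and the high-dimensional limit. The geometric mean of disagreement lies exactly on a line, and its slopes satisfy \eqref{eq:cycle} for every kernel and sample size (Theorem \ref{thm:general}, Corollary \ref{cor:cycle}). Averaging on any other scale allows a shift that is easy in both directions, and the arithmetic mean obeys no constraint at all (Theorem \ref{thm:log}).

\item Any finite set of domains has a mixture from which none of them is a hard shift. A multiplicative update that uses only the slopes converges to such a mixture (Corollary \ref{cor:mixture}).

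\item We determine which of the quantities studied in \cite{lee} can decrease at every step of a cycle, for interpolators and for every positive ridge (Theorem \ref{thm:improving}). The risk of an interpolator is free of such cycles exactly when the label noise equals the implicit regularization of the activation.
\end{itemize}

\subsection{Related Work}

\paragraph{Lines under distribution shift.}
The slope we study was derived for the risk by Tripuraneni, Adlam, and Pennington \cite{tap}, and for disagreement in \cite{lee}. Further theory covers regularized linear models \cite{lejeune} and linear classifiers \cite{baek25}. Saxena et al.\ \cite{saxena} observed agreement-on-the-line for linear probes with randomly initialized heads, which motivates one of our examples. We are not aware of earlier work that relates the slopes of different sources.

\paragraph{Easy and hard shifts.}
The closest earlier result is the partial order of \cite{tap}. For a fixed source, it decides whether a shift is easy or hard when the overlaps of the two covariances satisfy a monotonicity condition. Beneficial shifts from a given source are also studied in \cite{canatar,mallinar}. Our results require no relation between the covariances, and they constrain all sources jointly.

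\paragraph{Ensemble variance.}
For Gaussian features, the variance of an interpolator over its random weights is proportional to a Gaussian process posterior variance \cite{jacot}. For other features this need not be exact \cite{dern}. Our Proposition \ref{prop:line} rests on this known factorization.

\paragraph{Technical tools.}
The link between cycle inequalities and concave potentials is due to Rockafellar \cite{rockafellar} and Afriat \cite{afriat}. The product form \eqref{eq:cycle} appears in the theory of homothetic preferences \cite{varian}. On a finite input space, the concavity used in Theorem \ref{thm:general} is a limiting case of a theorem of Anari et al.\ \cite[Corollary 1.8]{anari}, and a related property of matroid rank functions appears in \cite{dughmi}. We prove it directly because we need the exact second derivative. Corollary \ref{cor:mixture} is an analog, for i.i.d.\ samples of a fixed size, of the Kiefer--Wolfowitz theorem \cite{kw}, and its convergence proof is the relative smoothness argument of \cite{lu}. Theorem \ref{thm:improving} uses the classical fact that a non-integrable one-form has a strict sign along some closed curve \cite{hurwicz}.

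\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting}

We use the model of \cite{lee}, with $L$ domains $\normal(0,\Sigma_1),\dots,\normal(0,\Sigma_L)$ on $\R^d$. A training set has $n$ independent inputs from one domain. Its labels are $y=\beta^\top x/\sqrt d+\varepsilon$, where $\beta\sim\normal(0,I_d)$ and $\varepsilon\sim\normal(0,\sigma_\varepsilon^2)$. The predictor $\hat y$ is ridge regression, with penalty $\gamma$, on the features $\sigma(Wx/\sqrt d)/\sqrt N$. Here $W\in\R^{N\times d}$ has independent standard Gaussian entries. We let $d/n\to\phi>0$ and $d/N\to\psi>0$.

The disagreement of two predictors is $\E(\hat y_1(x)-\hat y_2(x))^2$. It is called \emph{shared-sample} (SS) if they have the same training set and independent weights, \emph{shared-weight} (SW) if the reverse holds, and \emph{independent} (I) if they share only $\beta$. The risk is $E=\E(\hat y(x)-\beta^\top x/\sqrt d)^2$. For any of these four quantities $Q$, we write $Q(i,j)$ for its limit when training is on domain $i$ and testing is on domain $j$.

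\subsection{Conditions}

We write $\ntr M=\lim_{d\to\infty}d^{-1}\tr M$.

\begin{condition}\label{cond:gauss}
The operator norms of $\Sigma_1,\dots,\Sigma_L$ are bounded uniformly in $d$. For all $i,j$, the empirical distribution of $(\lambda,v^\top\Sigma_jv)$ over the eigenpairs $(\lambda,v)$ of $\Sigma_i$ converges. The activation satisfies the growth condition of \cite{lee}. With $G\sim\normal(0,1)$, the constants
\[
m_i=\ntr\Sigma_i,\qquad \rho_i=\frac{\E[G\sigma(\sqrt{m_i}G)]^2}{m_i},\qquad \omega_i=\frac{\operatorname{Var}\sigma(\sqrt{m_i}G)}{\rho_i}-m_i
\]
are positive.
\end{condition}

For the leaky ReLU $\sigma(z)=\max(z,\lambda z)$ with $\lambda\in[0,1)$, we have $\rho_i=(1+\lambda)^2/4$ and
\begin{equation}\label{eq:leaky}
\omega_i=\vartheta m_i,\qquad \vartheta=\Big(1-\frac2\pi\Big)\frac{(1-\lambda)^2}{(1+\lambda)^2}.
\end{equation}

\subsection{The Table of Slopes}

Let $u_i$ be the positive solution of
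\begin{equation}\label{eq:u}
\phi u_i\big(\omega_i+\ntr\Sigma_i(I+u_i\Sigma_i)^{-1}\big)=1.
\end{equation}
It is unique because the left side increases from $0$ to $\infty$. In the notation of \cite{lee}, $\phi u_i$ is $\kappa$.

\begin{definition}[Slope]
The slope from domain $i$ to domain $j$ is
\begin{equation}\label{eq:slope}
a_{ij}=\frac{\rho_j\big(\omega_j+\ntr\Sigma_j(I+u_i\Sigma_i)^{-1}\big)}{\rho_i\big(\omega_i+\ntr\Sigma_i(I+u_i\Sigma_i)^{-1}\big)}.
\end{equation}
\end{definition}

Suppose $\gamma\to0$ and $\psi<\phi$. Then $\Dis_{\rm SS}(i,j)=a_{ij}\Dis_{\rm SS}(i,i)$, and $\Dis_{\rm I}$ and $E$ satisfy the same relation with additional intercepts that do not depend on $\psi$; see \cite[Theorem 4.1]{lee} and \cite[Proposition 5.6]{tap}.

Those papers derive their formulas after replacing the features by a Gaussian equivalent. Sections \ref{sec:gauss} and \ref{sec:improving} are theorems about the formulas, so they apply to the nonlinear network whenever that replacement is valid. Section \ref{sec:general} is exact for the models stated there.

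\section{Slopes between Gaussian Domains}\label{sec:gauss}

\subsection{The Cycle Law}

Define the \emph{entropy} of domain $i$ by
\begin{equation}\label{eq:H}
H_i=\log\rho_i+\min_{u>0}\big\{\phi\ntr\log(I+u\Sigma_i)+\phi u\omega_i-\log u\big\}.
\end{equation}
Up to a constant, this is the familiar limit of the normalized log-determinant of a regularized Gram matrix \cite{tulino}. It depends on the domain only through its spectrum.

\begin{theorem}[Cycle law]\label{thm:gauss}
Under Condition \ref{cond:gauss}, for all $i,j$,
\begin{equation}\label{eq:entropy}
\log a_{ij}\ \ge\ H_j-H_i,
\end{equation}
with equality if and only if $d^{-1}\|\rho_j\Sigma_j-a_{ij}\rho_i\Sigma_i\|_F^2\to0$. In particular, \eqref{eq:cycle} holds.
\end{theorem}

Thus $a_{12}a_{21}\ge1$: if a shift halves SS disagreement, the reverse shift at least doubles it. A shift toward higher entropy is hard, whatever the eigenvectors of the two covariances are. Since the three lines are parallel, the law also constrains the slopes of the risk lines.

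The common sample size is needed. For two domains we can say how much is lost without it.

\begin{proposition}[Unequal sample sizes]\label{prop:unequal}
Compute $a_{12}$ with $\phi=\phi_1$ and $a_{21}$ with $\phi=\phi_2$. Then
\[
a_{12}a_{21}\ \ge\ \frac{\min(\phi_1,\phi_2)}{\max(\phi_1,\phi_2)}.
\]
If $\phi_1,\phi_2>1$, the right side is the infimum over domains and activations.
\end{proposition}

\subsection{There Is No Other Law}

One might expect further constraints, such as a triangle inequality. The next result excludes them.

\begin{theorem}[Converse]\label{thm:converse}
Fix $\phi>0$. Let $(b_{ij})$ be an $L\times L$ table of positive numbers with $b_{ii}=1$, whose product around every cycle of two or more distinct indices is greater than one.
\begin{enumerate}
\item[(a)] For every leaky ReLU with $\lambda$ close enough to $1$, there are domains satisfying Condition \ref{cond:gauss} with $a_{ij}=b_{ij}$ for all $i,j$.
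\item[(b)] For each fixed leaky ReLU, including ReLU, and all small enough $\tau>0$, there are such domains with $a_{ij}=b_{ij}^{\tau}$ for all $i,j$.
\end{enumerate}
The covariances can be chosen diagonal.
\end{theorem}

By part (a), the attainable tables are dense in the set of positive tables with unit diagonal that satisfy \eqref{eq:cycle}. By part (b), any inequality $\prod a_{ij}^{c_{ij}}\ge1$ that is valid for ReLU networks already follows from \eqref{eq:cycle}.

\section{Arbitrary Domains and Finite Samples}\label{sec:general}

In this section a domain is any probability distribution on the input space, and $n\ge1$ is fixed.

\subsection{Geometric Disagreement}

Let $\Phi$ be a measurable map from inputs to a separable Hilbert space, and let $w\ge0$ be a measurable function. For a list of inputs $X=(x_1,\dots,x_n)$, put
\[
K(X)=\big[\Phi(x_r)^\top\Phi(x_s)\big]_{r,s}+\operatorname{diag}\big(w(x_1),\dots,w(x_n)\big).
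\]
Let $V(x\mid X)$ be the conditional variance of the last coordinate of $\normal(0,K(X,x))$ given the first $n$. For domains $p$ and $q$, define
\begin{equation}\label{eq:geoslope}
\ell(p,q)=\E_{X\sim p^n,\,x\sim q}\log V(x\mid X),\qquad a(p,q)=e^{\ell(p,q)-\ell(p,p)}.
\end{equation}
For two predictors trained on a shared sample from $p$, we define the \emph{geometric disagreement} on $q$ as $\mathrm{GDis}(p,q)=\exp\E\log(\hat y_1(x)-\hat y_2(x))^2$, where $x\sim q$.

\begin{proposition}[An exact line]\label{prop:line}
Consider any of the following pairs of predictors, with arbitrary labels.
\begin{enumerate}
\item[(i)] Two minimum-norm interpolators, each with $N\ge n$ features. On the inputs $(X,x)$, the $2N$ features are independent $\normal(0,K(X,x))$ vectors, and $w>0$.
\item[(ii)] Two linear probes on any frozen finite-dimensional feature map $\Phi$, with $w=0$. The heads have independent isotropic Gaussian initializations and are trained to convergence by gradient descent on the squared loss.
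\item[(iii)] Two independent draws from the posterior predictive distribution of a Gaussian process with kernel $\Phi^\top\Phi$ and noise variance $w>0$.
\end{enumerate}
Whenever the expectations are finite, $\mathrm{GDis}(p,q)=a(p,q)\,\mathrm{GDis}(p,p)$. The slope does not depend on the labels, on the width in (i), or on the initialization scale in (ii).
\end{proposition}

\begin{remark}\label{rmk:limit}
The Gaussian equivalent model of \cite{lee} is case (i), with $\Phi(x)=\sqrt{\rho_j/d}\,x$ and $w(x)=\rho_j\omega_j$ for an input from domain $j$. With training inputs from domain $i$ as the columns of $X$,
\[
V(x\mid X)=\rho_j\Big(\omega_j+\tfrac1d\,x^\top\big(I+\tfrac{XX^\top}{d\omega_i}\big)^{-1}x\Big).
\]
For deterministic $B$ of bounded norm, $d^{-1}\tr B[(I+XX^\top/(d\omega_i))^{-1}-(I+u_i\Sigma_i)^{-1}]\to0$ almost surely \cite{rubio}. Hence $V$ converges in probability to the numerator of \eqref{eq:slope}. Its logarithm is uniformly integrable, since $\omega_j\le V/\rho_j\le\omega_j+\|x\|^2/d$. So \eqref{eq:geoslope} converges to $a_{ij}$.
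\end{remark}

\subsection{The Cycle Law at Finite Sample Size}

\begin{condition}\label{cond:general}
We have $w>0$. The functions $\log w$ and $\log(w+\|\Phi\|^2)$ are integrable under each domain.
\end{condition}

Put $z(x)=\Phi(x)/\sqrt{w(x)}$ and $\Lambda=\sup_x\|z(x)\|^2$. The entropy of a domain is now
\[
H(p)=\frac1{n+1}\,\E_{x_0,\dots,x_n\sim p}\log\det K(x_0,\dots,x_n).
\]

\begin{theorem}[Entropy inequality]\label{thm:general}
Under Condition \ref{cond:general},
\[
\log a(p,q)\ \ge\ H(q)-H(p).
\]
Equality holds if and only if $z(x)$, multiplied by an independent uniform sign, has the same law under $p$ and $q$. If $0<\Lambda<\infty$, then also
\[
\log a(p,q)\ \le\ H(q)-H(p)+\Lambda\,\KL(q\,\|\,p).
\]
\end{theorem}

\begin{corollary}\label{cor:cycle}
Under Condition \ref{cond:general}, the slopes $a(p_i,p_j)$ of any domains $p_1,\dots,p_L$ satisfy \eqref{eq:cycle}. The same holds for $w=0$, if $\E_{p_i}\log(1+\|\Phi\|^2)<\infty$ and $\ell(p_i,p_i)>-\infty$ for all $i$.
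\end{corollary}

The corollary implies that disagreement reveals where models were trained. Take one pair of models for each domain, with a common kernel and sample size, but with unknown and unrelated labels and widths. Every permutation $\pi$ is a product of cycles, so
\[
\prod_i\mathrm{GDis}(p_i,p_{\pi(i)})\ \ge\ \prod_i\mathrm{GDis}(p_i,p_i).
\]
A single pair may agree most on a foreign domain. Even so, the true matching of pairs to domains is an optimal matching. Under Condition \ref{cond:general}, it is the only optimal one if the symmetrized laws of $z$ are distinct.

\subsection{The Logarithm Is Necessary}

For a strictly increasing $g:(0,\infty)\to\R$, let $\ell_g(p,q)=\E_{X\sim p^n,\,x\sim q}\,g(V(x\mid X))$. In cases (ii) and (iii), $g(v)=v$ gives the usual mean squared disagreement, up to a constant factor.

\begin{theorem}[Other scales]\label{thm:log}
The following occur on finite input spaces, for suitable $\Phi$ and $w>0$.
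\begin{enumerate}
\item[(a)] If $g$ is not an affine function of the logarithm, then for every $n\ge1$ there are domains with $\ell_g(p,q)<\ell_g(p,p)$ and $\ell_g(q,p)<\ell_g(q,q)$.
\item[(b)] Let $g(v)=v$ and $L\ge2$. For every positive $L\times L$ table $(b_{ij})$ and all large enough $n$, there are domains with $\ell_g(p_i,p_j)=b_{ij}$ for all $i,j$.
\end{enumerate}
\end{theorem}

This explains the role of high dimension in Theorem \ref{thm:gauss}. There $V$ concentrates, so its arithmetic and geometric means agree in the limit, and the mean squared disagreement inherits the law.

\subsection{Choosing a Training Mixture}

For weights $\pi$ in the simplex, let $p_\pi=\sum_j\pi_jp_j$.

\begin{corollary}[A source with no hard shift]\label{cor:mixture}
Assume Condition \ref{cond:general} and $0<\Lambda<\infty$. We have $a(p_\pi,p_j)\le1$ for all $j$ if and only if $\pi$ maximizes $H(p_\pi)$. From the uniform weights $\pi^0$, the iteration
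\[
\pi_j^{t+1}\ \propto\ \pi_j^t\;a(p_{\pi^t},p_j)^{1/\Lambda}
\]
converges to a maximizer $\pi^*$, and $H(p_{\pi^*})-H(p_{\pi^T})\le\Lambda\log L/T$.
\end{corollary}

The update uses no labels. Its step size and rate do not involve the sample size or the dimension.

\section{When Can Every Shift in a Cycle Help?}\label{sec:improving}

We return to the model of Section \ref{sec:prelim}. The lines for risk and I disagreement have intercepts, and SW disagreement has no line \cite{lee}. The cycle law therefore does not decide whether these quantities can decrease at every step.

\begin{definition}
An \emph{improving cycle} for $Q$ is a list of domains $1,\dots,L$ such that $Q(i,i+1)<Q(i,i)$ for every $i$, with indices taken modulo $L$.
\end{definition}

For the risk, this means that each model does better on the next domain than on its own. To exclude effects of scale, we require all domains to have the same variance $m_i=m$. They then share the constants $\rho$ and $\omega$.

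\begin{theorem}[Improving cycles]\label{thm:improving}
Fix $m,\phi,\psi>0$, $\sigma_\varepsilon^2\ge0$, and an activation with $\rho,\omega>0$. Consider domains that satisfy Condition \ref{cond:gauss} with $m_i=m$.
\begin{enumerate}
\item[(a)] Let $\gamma\to0$ and $\psi<\phi$. Then SS disagreement has no improving cycle, while I and SW disagreement each have one. The risk has one if and only if $\sigma_\varepsilon^2\ne\omega$.
\item[(b)] Let $\gamma>0$. Then each of the four quantities has an improving cycle.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Existence of improving cycles among Gaussian domains of equal variance.}
\vspace{5pt}
\begin{tabular}{lccc}
\toprule
 & $\Dis_{\rm SS}$ & Risk & $\Dis_{\rm I}$ and $\Dis_{\rm SW}$\\
\midrule
$\gamma\to0$, $\psi<\phi$ & no & iff $\sigma_\varepsilon^2\ne\omega$ & yes\\
$\gamma>0$ & yes & yes & yes\\
\bottomrule
\end{tabular}
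\end{table}

The nonlinear part of the activation acts as a ridge penalty of size $\omega$. The exceptional value $\sigma_\varepsilon^2=\omega$ is the noise level for which this penalty is Bayes optimal. The cycles we construct consist of many small shifts, and we do not determine their minimal length.

\section{Conclusion}

The slopes between different pairs of domains are linked by the cycle law, and by nothing else. For Gaussian features and linear probes, the law is exact at every sample size once disagreement is averaged on the logarithmic scale. It can be tested without target labels on data sets with several domains, although we have not run such experiments. Our results concern real-valued predictions from fixed features. We do not know to what extent they carry over to the probit-scale slopes of classifiers or to networks that learn their features.

\appendix

\section{Proofs}

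\subsection{Proof of Theorem \ref{thm:gauss}}

The derivative of the objective in \eqref{eq:H}, multiplied by $u$, is $\phi u(\omega_i+\ntr\Sigma_i(I+u\Sigma_i)^{-1})-1$. So the minimum is attained at $u_i$. Put
\[
u=\frac{u_i\rho_j}{\rho_ia_{ij}},\qquad A=u_i\Sigma_i,\qquad B=u\Sigma_j.
\]
Equations \eqref{eq:u} and \eqref{eq:slope} become
\begin{equation}\label{eq:two}
u_i\omega_i+\ntr A(I+A)^{-1}=\frac1\phi=u\omega_j+\ntr B(I+A)^{-1}.
\end{equation}
Along $M_t=I+A+t(B-A)$, the second derivative of $\tr\log M_t$ is
\[
-\tr\big[(M_t^{-1}(B-A))^2\big]\le-\|B-A\|_F^2/\|M_t\|^2.
\]
Let $\Delta=\limsup d^{-1}\|B-A\|_F^2$. Taylor's formula and \eqref{eq:two} give, for some $c>0$,
\begin{align*}
\ntr\log(I+B)&\le\ntr\log(I+A)+\ntr(B-A)(I+A)^{-1}-c\Delta\\
&=\ntr\log(I+A)+u_i\omega_i-u\omega_j-c\Delta.
\end{align*}
We evaluate the objective for $H_j$ at $u$. Since $\log\rho_j-\log u=\log\rho_i-\log u_i+\log a_{ij}$, we obtain
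\[
H_j\le H_i+\log a_{ij}-\phi c\Delta.
\]
This proves \eqref{eq:entropy}, and shows that equality forces $\Delta=0$. Conversely, if $\Delta=0$, we may replace $A$ by $B$ in the second identity of \eqref{eq:two}. Then $u=u_j$, and every step is an equality. The condition $\Delta=0$ is the one in the theorem. Summing \eqref{eq:entropy} around a cycle gives \eqref{eq:cycle}. \qed

\subsection{Proof of Proposition \ref{prop:unequal}}

Put $A=u_1\Sigma_1$ and $B=u_2\Sigma_2$. Then $a_{12}a_{21}=\phi_1\phi_2S_1S_2$, where
\[
S_1=u_2\omega_2+\ntr B(I+A)^{-1},\qquad S_2=u_1\omega_1+\ntr A(I+B)^{-1}.
\]
For $s,t\ge0$ and $c>0$, expanding both sides verifies that
\[
\frac{ct}{1+s}+\frac{s}{c(1+t)}-\Big(2-\frac1c\Big)\frac t{1+t}-\frac{s}{c(1+s)}=\frac{t(c-1)^2+(ct-s)^2}{c(1+s)(1+t)}\ge0.
\]
Sum this over the eigenpairs $(s,v)$ of $A$ and $(t,v')$ of $B$, with weights $(v^\top v')^2/d$. Using \eqref{eq:u} and $c\ge2-1/c$, we get, for $c\ge1$,
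\[
cS_1+\frac{S_2}c\ \ge\ \frac{2-1/c}{\phi_2}+\frac{1/c}{\phi_1}\ \ge\ \frac2{\max(\phi_1,\phi_2)}.
\]
Exchanging the domains gives the same final bound for $c\le1$. Minimizing over $c$ yields $S_1S_2\ge\max(\phi_1,\phi_2)^{-2}$, which is the claim.

For sharpness, identical domains suffice when $\phi_1=\phi_2$. Let $\phi_1>\phi_2>1$, let $T\to\infty$, and use the leaky ReLU with $\vartheta=T^{-4}$. Take diagonal covariances whose entries are $(T,T^2)$ on a fraction $f$ of the coordinates and $(0,t_0)$ on the others. Choose $f$ so that $u_1=1$, and then $t_0$ so that $u_2=1$. By \eqref{eq:u}, $f\to1/\phi_1$. Also $t_0$ has a positive finite limit, because $1/\phi_1<1/\phi_2<1$. Hence $S_1\sim fT$ and $S_2\sim f/T$, so $a_{12}a_{21}\to\phi_2/\phi_1$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

\paragraph{Reduction to entries above one.}
Choose $\eta>0$ so that every cycle has nonnegative length under the edge lengths $\log b_{ij}-\eta$, $i\ne j$. Let $h_j$ be the length of a shortest walk from $1$ to $j$. Then $h_j\le h_i+\log b_{ij}-\eta$, so $b_{ij}e^{h_i-h_j}>1$ for $i\ne j$. By \eqref{eq:leaky}, multiplying each $\Sigma_i$ by $e^{h_i}$ multiplies $a_{ij}$ by $e^{h_j-h_i}$. For part (b), use $e^{\tau h_i}$. We may therefore assume that $b_{ij}>1$ for all $i\ne j$.

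\paragraph{A linear problem.}
For $s\in[0,\infty)^L$, define the $L\times L$ matrix
\[
M(s)_{ij}=\vartheta s_j+\frac{s_j}{1+s_i}.
\]
For a finitely supported nonnegative measure $\nu$, put $M(\nu)=\int M\,d\nu$. Suppose that $\nu$ is a probability measure and that $\phi M(\nu)$ has unit diagonal. Take diagonal covariances whose entries lie in the support of $\nu$ and have joint limiting distribution $\nu$. Then $u_i=1$ for all $i$, and the table of slopes is $\phi M(\nu)$. It remains to construct $\nu$.

\paragraph{Changing one entry.}
Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. Let $T$ be large. All $O(\cdot)$ terms below are uniform in $\vartheta\in(0,1]$. For $i\ne j$, let $s^{ij}$ have coordinate $i$ equal to $0$, coordinate $j$ equal to $T^2$, and all other coordinates equal to $T$. Then
\[
T^{-2}M(s^{ij})=e_ie_j^\top+\vartheta\mathbf 1e_j^\top+O(1/T).
\]
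The diagonal entries $D_1,\dots,D_L$ of this matrix are at most $D=\vartheta+T^{-2}$.

The matrix $M(e_l/T)$ vanishes outside column $l$. Its $(l,l)$ entry is at least $1/(2T)$, and the other entries of that column differ from it by a factor $1+O(1/T)$. Define
\[
\nu^{ij}=T^{-2}\delta_{s^{ij}}+\sum_{l=1}^L\frac{D-D_l}{M(e_l/T)_{ll}}\,\delta_{e_l/T},\qquad B^{ij}=M(\nu^{ij})-DJ.
\]
Then $\nu^{ij}$ is nonnegative and has mass $O(1/T+T\vartheta)$. The diagonal of $B^{ij}$ is exactly zero, and $B^{ij}=e_ie_j^\top+O(1/T)$.

\paragraph{Assembling the table.}
Let $C$ have zero diagonal and positive off-diagonal entries. For large $T$, the $B^{ij}$ form a basis of the matrices with zero diagonal, and
\[
C=\phi\sum_{i\ne j}c_{ij}B^{ij},\qquad \phi c_{ij}=C_{ij}+O(\|C\|/T)>0.
\]
Put $\nu'=\sum c_{ij}\nu^{ij}$, so that $\phi M(\nu')=C+\phi D(\sum c_{ij})J$. Suppose that
\begin{equation}\label{eq:small}
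\nu'\text{ has mass less than }1\qquad\text{and}\qquad\phi D\sum c_{ij}<1.
\end{equation}
Place the remaining mass at a point $t\mathbf 1$. We have $M(t\mathbf 1)=(\vartheta t+t/(1+t))J$, and this coefficient takes every positive value. So for some $t>0$, the resulting probability measure satisfies $\phi M(\nu)=J+C$.

For (a), take $C_{ij}=b_{ij}-1$. Then \eqref{eq:small} holds if we first take $T$ large and then $\vartheta$ small. For (b), take $C_{ij}=b_{ij}^\tau-1=\tau\log b_{ij}+O(\tau^2)$. A single large $T$ makes the $c_{ij}$ positive for all small $\tau$. Since $c_{ij}=O(\tau)$, \eqref{eq:small} holds for small $\tau$. \qed

\subsection{Proof of Proposition \ref{prop:line}}

It suffices to show that, given the training data and $x$, the difference $\hat y_1(x)-\hat y_2(x)$ is distributed as $\sqrt{V(x\mid X)}\,\zeta$, where the law of $\zeta$ does not depend on $x$. Indeed, then $\log\mathrm{GDis}(p,q)=\ell(p,q)+\E\log\zeta^2$, and the last term does not depend on $q$.

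In case (i), let $F\in\R^{N\times n}$ and $f\in\R^N$ be the training and test features of one model. Gaussian conditioning gives $f=F\alpha+\sqrt V\xi$. Here $\alpha$ depends only on $(X,x)$, and $\xi\sim\normal(0,I_N)$ is independent of $F$. The fitted weights $\theta$ satisfy $F^\top\theta=Y$, where $Y$ is the label vector. So the prediction is $\alpha^\top Y+\sqrt V\theta^\top\xi$, and we take $\zeta=\theta_1^\top\xi_1-\theta_2^\top\xi_2$.

In case (ii), let $\Pi$ project onto the orthogonal complement of the training features. The trained heads differ by $\Pi$ applied to the difference of their initializations. Since $\|\Pi\Phi(x)\|^2=V(x\mid X)$, the claim holds with Gaussian $\zeta$. In case (iii), $\zeta\sim\normal(0,2)$. \qed

\subsection{Proof of Theorem \ref{thm:general} and Corollary \ref{cor:cycle}}

Replacing $(\Phi,w)$ by $(z,1)$ subtracts $\E_q\log w-\E_p\log w$ from both $\log a(p,q)$ and $H(q)-H(p)$. We therefore assume $w=1$. For a list $X$, write $z_r=z(x_r)$ and $G_X=(I+\sum_rz_rz_r^\top)^{-1}$. By the Schur complement and Woodbury formulas,
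\begin{equation}\label{eq:V}
V(x\mid X)=\frac{\det K(X,x)}{\det K(X)}=1+z(x)^\top G_Xz(x).
\end{equation}
In particular $0\le\log V\le\log(1+\|z(x)\|^2)$, so the log-determinants below are integrable.

\paragraph{Two derivatives.}
Put $\nu=q-p$, $p_t=p+t\nu$, and $h(t)=H(p_t)$. This is a polynomial in $t$. The determinant is symmetric in its inputs and $\nu$ has mass zero, so \eqref{eq:V} gives
\begin{equation}\label{eq:first}
h'(0)=\E_{X\sim p^n}\int\log\det K(X,x)\,d\nu(x)=\log a(p,q).
\end{equation}
For a list $Z$ of $n-1$ inputs, define
\[
\Psi_Z(x)=\frac{G_Z^{1/2}z(x)}{\sqrt{1+z(x)^\top G_Zz(x)}},\qquad J_Z(x,x')=-\log\Big(1-\big(\Psi_Z(x)^\top\Psi_Z(x')\big)^2\Big).
\]
Note that $\|\Psi_Z\|<1$. The Schur complement of $K(Z)$ in $K(Z,x,x')$ is a $2\times2$ matrix, and its determinant gives
\begin{equation}\label{eq:pair}
\log\det K(Z,x,x')=\log\det K(Z)+\log V(x\mid Z)+\log V(x'\mid Z)-J_Z(x,x').
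\end{equation}
The first three terms vanish when integrated against $\nu\otimes\nu$. Expanding the logarithm in $J_Z$, we find
\begin{equation}\label{eq:second}
-h''(t)=n\,\E_{Z\sim p_t^{n-1}}\iint J_Z\,d\nu\,d\nu=n\,\E_{Z\sim p_t^{n-1}}\sum_{r\ge1}\frac1r\Big\|\int\Psi_Z(x)^{\otimes2r}\,d\nu(x)\Big\|^2\ge0.
\end{equation}
Termwise integration is justified because the terms of the expansion are nonnegative and $J_Z(x,x')\le\log V(x\mid Z)$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\log a(p,q)-H(q)+H(p)=-\int_0^1(1-t)h''(t)\,dt\ge0.
\end{equation}

\paragraph{Equality.}
Fix $Z$. The series in \eqref{eq:second} vanishes exactly when all even tensor moments of $\Psi_Z$ agree under $p$ and $q$. Since $\Psi_Z$ is bounded, this means that its symmetrized laws agree. The map $z\mapsto G_Z^{1/2}z/\sqrt{1+z^\top G_Zz}$ is an odd homeomorphism onto the open unit ball. So the condition is equivalent to equality of the symmetrized laws of $z$, whatever $Z$ is. By \eqref{eq:taylor}, this is the case of equality.

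\paragraph{Upper bound.}
Let $X$ have $n$ inputs, and let $X_{-r}$ omit the $r$-th. Write $G=G_X$, $G_{-r}=G_{X_{-r}}$, and $z=z(x)$. The Sherman--Morrison formula gives
\[
G_{-r}-G=(1+z_r^\top G_{-r}z_r)\,Gz_rz_r^\top G\preceq(1+\Lambda)\,Gz_rz_r^\top G.
\]
Also $\sum_rGz_rz_r^\top G=G-G^2\preceq G$. Using $\log(1+s)\le s$ and $z^\top Gz\le\Lambda$, we obtain
\begin{equation}\label{eq:loo}
\sum_{r=1}^n\log\frac{V(x\mid X_{-r})}{V(x\mid X)}\le(1+\Lambda)\frac{z^\top Gz}{1+z^\top Gz}\le\Lambda.
\end{equation}
By \eqref{eq:V} and \eqref{eq:pair}, the $r$-th summand is $J_{X_{-r}}(x,x_r)$. Averaging \eqref{eq:loo} over $X\sim p_t^n$ shows that $n\,\E_Z\int J_Z(x,x')\,dp_t(x')\le\Lambda$ for every $x$.

For $0<t<1$, let $f_t=d\nu/dp_t$. The function $J_Z$ is symmetric and nonnegative, and $2f_t(x)f_t(x')\le f_t(x)^2+f_t(x')^2$. Hence \eqref{eq:second} gives $-h''(t)\le\Lambda\int f_t^2\,dp_t$. Writing $p$ and $q$ also for densities with respect to a common measure, we have pointwise
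\[
\int_0^1\frac{(1-t)(q-p)^2}{p+t(q-p)}\,dt=q\log\frac qp-q+p.
\]
So \eqref{eq:taylor} is at most $\Lambda\KL(q\,\|\,p)$.

\paragraph{The corollary.}
Summing the lower bound around a cycle gives \eqref{eq:cycle}. For $w=0$, apply this with the constant noise level $\epsilon\in(0,1]$. The variance
\[
V_\epsilon(x\mid X)=\min_{\alpha\in\R^n}\Big\{\Big\|\Phi(x)-\sum_r\alpha_r\Phi(x_r)\Big\|^2+\epsilon(1+\|\alpha\|^2)\Big\}
\]
is at most $1+\|\Phi(x)\|^2$ and decreases to $V_0$ as $\epsilon\downarrow0$. By monotone convergence, the inequality $\sum_s\ell(p_{i_s},p_{i_{s+1}})\ge\sum_s\ell(p_{i_s},p_{i_s})$ passes to the limit. \qed

\subsection{Proof of Theorem \ref{thm:log}}

In both constructions, each $z(x)$ is either zero or $\sqrt\Lambda$ times a standard basis vector. Suppose $z(x)\ne0$ and that $M$ training inputs have the same vector as $x$. Then
\begin{equation}\label{eq:count}
V(x\mid X)=v(x)\,c_M,\qquad v(x)=(1+\Lambda)w(x),\qquad c_M=\frac{1+\Lambda/(1+M\Lambda)}{1+\Lambda}.
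\end{equation}
The prior variances $v(x)$ can be chosen freely through $w$. We have $c_0=1$, and $c_1=(1+2\Lambda)/(1+\Lambda)^2$ takes every value in $(0,1)$ as $\Lambda$ varies.

\paragraph{Part (a).}
Suppose that $g(v)-g(cv)$ were independent of $v$ for every $c\in(0,1)$. Then $t\mapsto g(e^t)-g(1)$ would be additive and monotone, hence linear, which is excluded. So there are $\Lambda,v_1,v_2$ with
\[
g(v_1)-g(c_1v_1)\ne g(v_2)-g(c_1v_2).
\]
Take four inputs. The first two have $z=\sqrt\Lambda e_1$ and prior variances $v_1,v_2$. The other two have $z=0$ and different values of $w$. Then
\[
\ell_g(p,q)=\sum_{r=1}^4q_rf_r(p_1+p_2),
\]
where $f_3\ne f_4$ are constants, and $f_r(s)=\E g(v_rc_M)$ with $M\sim\operatorname{Bin}(n,s)$ for $r=1,2$. These are polynomials with $f_r'(0)=-n(g(v_r)-g(c_1v_r))$. Hence $f_1'(s_0)\ne f_2'(s_0)$ for some $s_0\in(0,1)$.

We can therefore solve, first for $(\nu_1,\nu_2)$ and then for $(\nu_3,\nu_4)$, the equations
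\[
\nu_1+\nu_2=1,\qquad\sum_r\nu_rf_r'(s_0)=1,\qquad\nu_3+\nu_4=-1,\qquad\sum_r\nu_rf_r(s_0)=0.
\]
Let $p^0$ have full support and $p_1^0+p_2^0=s_0$. For small $h>0$, put $p=p^0-h\nu$ and $q=p^0+h\nu$. Then
\[
\ell_g(p,q)-\ell_g(p,p)=2h\sum_r\nu_rf_r(s_0-h),\qquad\ell_g(q,p)-\ell_g(q,q)=-2h\sum_r\nu_rf_r(s_0+h).
\]
Both equal $-2h^2+O(h^3)$, so both are negative.

\paragraph{Part (b).}
Put $\Lambda=n$ and $\eta=n^{-2}$. Index the basis vectors by pairs $(i,j)\in[L]^2$. For each pair, take two inputs $x_{ij}$ and $x'_{ij}$ with $z=\sqrt\Lambda e_{ij}$, and with prior variances $\eta$ and $t_{ij}/\eta$, respectively. Domain $l$ puts mass $\eta$ on each $x'_{il}$, $i\in[L]$. It spreads the rest uniformly over the $x_{ij}$ with $i\ne l$.

Let $r^l_{ij}$ be the mean of $c_M$ in direction $e_{ij}$ when training on domain $l$. It does not depend on the $t_{ij}$. If $l=i$, this direction is observed with probability at most $n\eta$, so $r^l_{ij}\to1$ as $n\to\infty$. If $l\ne i$, it is observed with probability tending to one. Since $c_M\le2/(1+\Lambda)$ for $M\ge1$, we then have $r^l_{ij}\to0$. By \eqref{eq:count},
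\[
\ell_g(p_l,p_j)=\sum_ir^l_{ij}t_{ij}+\eta_{lj},
\]
where $\eta_{lj}\in[0,\eta]$ does not depend on the $t_{ij}$. This affine map of $(t_{ij})$ tends to the identity. For large $n$, it therefore takes the value $(b_{lj})$ at a point with positive coordinates. \qed

\subsection{Proof of Corollary \ref{cor:mixture}}

Write $H(\pi)=H(p_\pi)$ and $g_j=\log a(p_\pi,p_j)$. Since $\ell$ is linear in its second argument, $\log a(p_\pi,p_{\pi'})=g^\top\pi'$ and $g^\top\pi=0$. Theorem \ref{thm:general} and the data processing inequality give
\begin{equation}\label{eq:sandwich}
g^\top\pi'-\Lambda\KL(\pi'\|\pi)\le H(\pi')-H(\pi)\le g^\top\pi'.
\end{equation}
If all $g_j\le0$, then $\pi$ is a maximizer. The converse holds because, by \eqref{eq:first}, $g_j$ is the derivative of $H$ toward the $j$-th vertex. Maximizers exist since $H$ is continuous.

Let $\pi^+_j=\pi_je^{g_j/\Lambda}/S$ be the update, with normalizing constant $S$. For every $\pi'$,
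\[
g^\top\pi'=\Lambda\log S+\Lambda\KL(\pi'\|\pi)-\Lambda\KL(\pi'\|\pi^+).
\]
Taking $\pi'=\pi$ shows that $\log S\ge0$. Taking $\pi'=\pi^+$ and using \eqref{eq:sandwich} gives $H(\pi^+)\ge H(\pi)+\Lambda\log S$. Taking $\pi'$ to be any maximizer $\pi^*$ then gives
\[
0\le H(\pi^*)-H(\pi^+)\le\Lambda\big(\KL(\pi^*\|\pi)-\KL(\pi^*\|\pi^+)\big).
\]
Summing over the iterations proves the rate, because $H(\pi^t)$ is nondecreasing and $\KL(\pi^*\|\pi^0)\le\log L$. So every limit point of the iterates is a maximizer. For such a point $\pi^*$, the sequence $\KL(\pi^*\|\pi^t)$ is nonincreasing and tends to zero along a subsequence. Hence $\pi^t\to\pi^*$. \qed

\subsection{Proof of Theorem \ref{thm:improving}}

\paragraph{The asymptotic formulas.}
We first restate \cite[Theorem 3.1, Corollary 3.2]{lee} and \cite[Theorem 5.1]{tap} for a source $\Sigma_{\rm s}$ and a target $\Sigma_{\rm t}$ of equal variance. Write $\kappa=\phi u$ for their implicit parameter. Put
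\[
P_{\rm t}=\omega+\ntr\Sigma_{\rm t}(I+u\Sigma_{\rm s})^{-1},\qquad U_{\rm t}=\omega+\ntr\Sigma_{\rm t}(I+u\Sigma_{\rm s})^{-2},
\]
and let $P$ and $U$ be the same quantities for $\Sigma_{\rm t}=\Sigma_{\rm s}$. In the notation of \cite{lee}, $P_{\rm t}=\omega+\mathcal I^{\rm t}_{1,1}$, $U_{\rm t}=\omega+\phi\mathcal I^{\rm t}_{1,2}$, and $P_{\rm t}-U_{\rm t}=\kappa\mathcal I^{\rm t}_{2,2}$. Set
\begin{gather*}
\delta=\sigma_\varepsilon^2-\omega,\qquad\tilde\gamma=\gamma/\rho,\qquad\chi=1-\phi uP,\qquad\bar\chi=1-\psi uP,\\
Z=\phi\bar\chi+\psi\chi,\qquad\eta=\phi\tilde\gamma/Z.
\end{gather*}
The numbers $\chi$ and $\bar\chi$ are their $\gamma\tau$ and $\gamma\bar\tau$. For $\gamma>0$, the self-consistent equation reads
\begin{equation}\label{eq:self}
\chi\bar\chi=\phi u\tilde\gamma,\qquad\chi,\bar\chi>0.
\end{equation}
In case (a) it reads $\chi=0$, and we have $\tilde\gamma=\eta=0$ and $\bar\chi=1-\psi/\phi>0$. In both cases it makes $P$ a smooth function $P(u)$, and differentiation gives $(uP(u))'=-\eta$. The cited formulas are
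\begin{align*}
\tfrac12\Dis_{\rm I}&=\frac{\psi\chi(P-U)U_{\rm t}+\psi\kappa(P+\delta)UP_{\rm t}+\phi\bar\chi(U+\delta)(P_{\rm t}-U_{\rm t})}{Z(U+\eta)},\\
\tfrac12\Dis_{\rm SS}&=\tfrac12\Dis_{\rm I}-\frac{\kappa(U+\delta)}{\chi+\kappa U}(P_{\rm t}-U_{\rm t}),\\
\tfrac12\Dis_{\rm SW}&=\tfrac12\Dis_{\rm I}-\frac{\psi u(P-U)}{\bar\chi+\psi uU}\,U_{\rm t},\qquad\qquad E+\omega=\tfrac12\Dis_{\rm I}+U_{\rm t}.
\end{align*}
We may take $Q$ to be one of these four left sides. Each has the form $Q=AP_{\rm t}+BU_{\rm t}$, where $A$ and $B$ depend only on $(u,U)$ and are rational in $U$. For $\frac12\Dis_{\rm I}$, dividing the numerators by $U+\eta$ and using $\chi\bar\chi=\phi u\tilde\gamma$ gives
\begin{equation}\label{eq:AB}
A=c_0+\frac{\phi\bar\chi}{Z}\cdot\frac R{U+\eta},\qquad B=-1-\frac R{U+\eta},
\end{equation}
where
\[
c_0=\frac{\psi\kappa(P+\delta)+\phi\bar\chi}{Z},\qquad R=\frac{\phi(\delta\bar\chi^2-\tilde\gamma)}{\bar\chi Z}.
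\]
Both $c_0$ and $R$ depend only on $u$.

\paragraph{The cases without cycles.}
In case (a), $Z=\phi\bar\chi$ and $R=\delta$. Also $c_0>1$, because $P+\delta>0$. It follows that $\frac12\Dis_{\rm SS}=(c_0-1)P_{\rm t}$, and that $E+\omega=c_0P_{\rm t}$ when $\delta=0$. For these quantities, $Q(i,j)<Q(i,i)$ is equivalent to $a_{ij}<1$. Theorem \ref{thm:gauss} rules out an improving cycle.

\paragraph{Coordinates on a family of domains.}
Consider diagonal covariances with four blocks of equal size. Let their eigenvalues $s_1,\dots,s_4$ be positive and distinct, with average $m$. These form a three-dimensional manifold $\Omega$. The parameter $u$ is determined by
\begin{equation}\label{eq:implicit}
u\omega+\frac14\sum_l\frac{us_l}{1+us_l}-uP(u)=0.
\end{equation}
The derivative of the left side in $u$ is $U+\eta>0$, so $u$ is smooth on $\Omega$.

Put $y_l=1/(1+us_l)$ and define the one-forms $\theta_r=\frac14\sum_ly_l^r\,ds_l$. The $y_l$ are distinct, so $\theta_0,\dots,\theta_3$ are linearly independent on $\R^4$ by the Vandermonde determinant. The tangent space of $\Omega$ is the kernel of $\theta_0$. Hence $\theta_1,\theta_2,\theta_3$ are linearly independent on $\Omega$. Let
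\[
h=\frac14\sum_l\log(1+us_l)+u\omega-\int^uP(v)\,dv.
\]
Differentiating $h$, \eqref{eq:implicit}, and $U$ gives
\[
dh=u\theta_1,\qquad(U+\eta)\,du=-u\theta_2,\qquad dU=2\theta_3+(\text{a multiple of }\theta_2).
\]
Therefore $(h,u,U)$ are local coordinates on $\Omega$. Moreover, $Q$ is affine in the target, so $Q(s,t)-Q(s,s)=\Theta_s(t-s)$ for $s,t\in\Omega$, where
\[
\Theta=A\theta_1+B\theta_2=\frac1u\big(A\,dh-(U+\eta)B\,du\big).
\]

\paragraph{Constructing a cycle.}
Suppose that, for some value of $u$ attained on $\Omega$,
\begin{equation}\label{eq:indep}
A\ \text{ and }\ (U+\eta)B\ \text{ are linearly independent as rational functions of }U.
\end{equation}
Then $\Gamma=(U+\eta)B/A$ is a nonconstant rational function of $U$. After changing $U$ slightly with $u$ fixed, we reach a point of $\Omega$ where $A\ne0$ and $\partial_U\Gamma\ne0$. Near this point, $(h,u,\Gamma)$ are coordinates and $\Theta=(A/u)(dh-\Gamma\,du)$. Denote the point by $(h_0,u_0,\Gamma_0)$. For small $r>0$, consider the closed curve
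\[
u=u_0+r\cos t,\qquad\Gamma=\Gamma_0+r\sin t,\qquad h=h_0+\Gamma_0r\cos t+\tfrac12r^2\sin t\cos t.
\]
Along it, $dh-\Gamma\,du=\frac12r^2\,dt$, and $A$ has constant sign. Reversing the orientation if needed, we obtain a smooth closed curve $s(t)$ with $\Theta_{s(t)}(\dot s(t))\le-c<0$. Put $s^i=s(2\pi i/L)$. Uniformly in $i$,
\[
Q(s^i,s^{i+1})-Q(s^i,s^i)\le-\frac{2\pi c}L+O(L^{-2}).
\]
For large $L$, this is an improving cycle.

\paragraph{Verifying \eqref{eq:indep} in case (a).}
For the risk and for I and SW disagreement, $A=c_0+\delta/U$, which is not identically zero. For the risk, $UB=-\delta$. This is linearly independent of $A$ when $\delta\ne0$. For I disagreement, $UB=-U-\delta$ is unbounded at infinity, while $A$ is bounded there. For SW disagreement, $UB$ has a pole at $U=-\bar\chi/(\psi u)$, where $P-U=1/(\psi u)\ne0$. The function $A$ has no pole there.

\paragraph{Verifying \eqref{eq:indep} in case (b).}
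Now $\bar\chi>0$ and $d\bar\chi/du=\psi\eta>0$. So $R$ vanishes for at most one value of $u$. Since $u$ is a local coordinate, we can choose an attained value with $R\ne0$. By \eqref{eq:self}, $u\eta=\chi\bar\chi/Z$. At $U=-\eta$, the two other denominators in the formulas are therefore
\[
\chi-\kappa\eta=\frac{\psi\chi^2}Z>0,\qquad\bar\chi-\psi u\eta=\frac{\phi\bar\chi^2}Z>0.
\]
Hence, for all four quantities, $A$ and $B$ have the same simple poles at $U=-\eta$ as in \eqref{eq:AB}. At that point $A$ has a pole, while $(U+\eta)B$ takes the finite nonzero value $-R$. This proves \eqref{eq:indep}. \qed

\end{document}
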